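\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{question}{Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Intra-Indexability in Age-Minimal Mobile Edge Computing: A Direct Comparison Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nested index of Chen, Yang, Zhang and Wang assigns tasks to heterogeneous edge servers so as to keep the \textit{Age-of-Information} (AoI) low. It rests on their theorem that the single-user \textit{Markov Decision Process} (MDP) is \textit{intra-indexable}: at each layer, the cardinality of a server's passive set increases to that of the layer as the server's cost grows. We give a short proof of this theorem in their model, with at least two servers and a minimum computing time of at least one slot. The proof needs no threshold structure and no condition on the gaps between completion probabilities. It also shows that every state is eventually passive. The original proof aims at a stronger property, namely that the passive sets are nested. We show that this property is false, by a two-server example that satisfies the extra condition used in that proof. Finally, we prove that the passive sets are nested when the spread of the completion probabilities is below an explicit bound.
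\end{abstract}

\section{Introduction}

\subsection{Motivation}
In \textit{Mobile Edge Computing} (MEC), users send computational tasks to nearby servers and need the results to be fresh. Freshness is measured by the \textit{Age-of-Information} (AoI), the time since the newest completed task was generated. Chen \textit{et al.} \cite{chen} treated AoI minimization with heterogeneous servers as a \textit{Restless Multi-Arm Bandit} (RMAB) problem. They attached a cost to each server and obtained a two-layer \textit{Markov Decision Process} (MDP) for each user. Their main theorem \cite[Theorem 1]{chen} states that this MDP is intra-indexable.

The proof in \cite{chen} has three stages. It derives a multi-layer threshold structure, bounds the response of the cost-to-go function to a change in one server cost, and then tracks the thresholds. The last stage assumes that the ordered completion probabilities satisfy
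\begin{equation}\label{gap}
p_m-p_{m-1}\le p_m^2,\qquad 1<m\le M,
\end{equation}
which is not a hypothesis of the theorem. This suggests a first question.

\begin{question}
Can intra-indexability be proved without thresholds and without condition \eqref{gap}?
\end{question}

Intra-indexability is defined in \cite{chen} through the \emph{cardinality} of the passive sets. Appendix B of \cite{chen} sets out to prove two stronger claims: every state is eventually passive, and a passive state stays passive when the server cost rises. The latter is the usual form of indexability \cite{whittle}, so it deserves a separate answer.

\begin{question}
Are the passive sets nested as the server cost increases?
\end{question}

\subsection{Solution Approach}
We work in the model of \cite{chen}, with $M\ge2$ servers and a minimum computing time $\tau\ge1$. In this model the choice between two servers depends on the state only through one number, the gain from completing the current task. Our results come from estimates of this gain.

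\begin{itemize}
\item \textit{Short Proof:} We prove the theorem of \cite{chen} as stated there, for all completion probabilities, and show that every state is eventually passive (Theorem~\ref{main}). The whole proof is Appendices \ref{apA} and \ref{apB}.

\item \textit{Nested Passive Sets:} We prove nestedness under the additional assumption that the completion probabilities differ by at most $p^3/(3+3(\tau+2)p)$, where $p$ is the smallest of them (Theorem~\ref{nested}).

\item \textit{Counterexample:} We show that nestedness fails in general, even for two servers that satisfy \eqref{gap} (Proposition~\ref{counter}).
\end{itemize}

Both layers are countably infinite, so the cardinality property is much weaker than nestedness, and our short proof makes use of this. If the theorem of \cite{chen} is read as asserting nestedness, then it is false, and Theorem~\ref{nested} is a restricted replacement.

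\section{Related Work}

\subsection{Age-of-Information}
Kaul \textit{et al.} \cite{kaul} introduced AoI as a measure of freshness. Sun \textit{et al.} \cite{sun} showed that it can be optimal to wait before generating an update, and our counterexample uses such waiting. Hsu \cite{hsu} and Tripathi and Modiano \cite{tripathi} established indexability for AoI problems in which a delivery resets the age to a fixed value. In the MEC model, the age after a delivery depends on how long the task took.

\subsection{Restless Multi-Arm Bandit}
Passive sets and indexability are due to Whittle \cite{whittle}. Ni\~no-Mora \cite{nino} related indexability to the marginal work caused by an action. Zou \textit{et al.} \cite{zou} defined partial indexability for heterogeneous channels and proved it by bounding changes of the cost-to-go through passage times to a recurrent state. The argument in \cite{chen} adapts theirs, and our proof of Theorem~\ref{nested} borrows the ideas of both \cite{nino} and \cite{zou}. The vanishing-discount method that we use is Sennott's \cite{sennott}, and letting one user copy another is a standard coupling device.

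\subsection{Mobile Edge Computing}
The closest work is \cite{chen} itself. Yang \textit{et al.} \cite{yang} extended it to non-preemptive scheduling, and they again describe a proof of intra-indexability through bounds on the cost-to-go and monotonicity of the passive set. We know of no other proof and of no earlier counterexample to nestedness in this model. We do not treat the non-preemptive variant.

\section{System Model}

\subsection{System Overview}
We recall the model of \cite{chen} for one user and omit the user index. The servers form the set $\mathcal M=\{1,\dots,M\}$ with $M\ge2$. In each slot the user selects a server or stays idle, and idling drops the current task if there is one.

A task cannot complete while the time elapsed since its generation is at most $\tau$, a positive integer. After that, it completes with probability $p_m$ in each slot spent on server $m$. In \cite{chen} one has $0<p_m<1$, and we also allow $p_m=1$. The shortest possible task occupies
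\[
\sigma\triangleq\tau+2
\]
slots.

\subsection{Problem Formulation}
Let $a(t)\in\{0\}\cup\mathcal M$ be the action in slot $t$, where $0$ means idle, and let $\Delta(t)$ be the AoI. Given server costs $\bm\nu=(\nu_1,\dots,\nu_M)\ge0$ and $\nu_0=0$, the sub-problem \cite[Eq. (6)]{chen} is
\begin{equation}\label{sub}
\min_\pi\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_\pi\big[\Delta(t)+\nu_{a(t)}\big].
\end{equation}

\subsection{Multi-Layer MDP}
The MDP of \cite{chen} has the following components.
\begin{itemize}
\item \textbf{States:} A state is a pair $s=(D,e)$ with $D\ge1$, $e\ge0$ and AoI $D+e$. Layer $\mathcal S_1$ consists of the states with $e=0$, in which no task is running. In layer $\mathcal S_2$ we have $e\ge1$, and the running task was generated $e$ slots ago, when the AoI was $D$. The latter state is written $(D+e,D)$ in \cite{chen}. We call a state \textit{ready} if $e>\tau$.
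\item \textbf{Transitions:} Action $0$ leads to $(D+e+1,0)$. Server $m$ leads to $(D,e+1)$, except that from a ready state it leads to $(e+1,0)$ with probability $p_m$.
\item \textbf{Cost:} Action $a$ costs $D+e+\nu_a$.
\end{itemize}
Let $\gamma$ be the optimal average cost and $V$ the differential cost-to-go. The Bellman equation is
\begin{equation}\label{bellman}
\begin{gathered}
V(s)=\min_{a\in\{0\}\cup\mathcal M}\mu_a(s),\\
\mu_a(s)\triangleq D+e+\nu_a-\gamma+\mathbb E[V(s')\mid s,a].
\end{gathered}
\end{equation}
The minimum displayed in \cite[Eq. (9)]{chen} lists only the servers. We include action $0$ because it belongs to the action space and the sub-problem of \cite{chen}, and is used in Appendix C there.

We construct $V$ in the usual way. Let $J_\alpha$ be the optimal cost with discount factor $\alpha\in(0,1)$, and let $z=(\sigma,0)$. The costs are nonnegative, $J_\alpha$ is finite, and each state has finitely many actions and successors. In this setting the following facts hold \cite{sennott}.
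\begin{enumerate}
\item $J_\alpha$ solves the discounted Bellman equation, and every stationary policy attaining its minimum is optimal.
\item Suppose that, uniformly in $\alpha$, the difference $J_\alpha(s)-J_\alpha(z)$ is bounded below by a constant and above by a function of $s$. Then every sequence $\alpha\uparrow1$ has a subsequence along which $(1-\alpha)J_\alpha(z)\to\gamma$ and $J_\alpha-J_\alpha(z)$ converges pointwise to a solution $V$ of \eqref{bellman}.
\end{enumerate}
Lemma~\ref{basic} verifies these bounds. Throughout, $V$ is any such limit, so $V(z)=0$. We write $W(A)\triangleq V(A,0)$.

\section{Intra-Indexability}

In this section we recall the definitions, reduce the comparison of servers to one identity, and state the main theorem. We then turn to nestedness.

\subsection{Passive Sets}
The next two definitions are Definitions 2 and 3 of \cite{chen}.

\begin{definition}[Passive Set]\label{passive}
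The passive set of server $m$ at layer $l$ is
\[
\mathcal P_m^l(\bm\nu)\triangleq\Big\{s\in\mathcal S_l:\min_{k\in\mathcal M\setminus\{m\}}\mu_k(s)\le\mu_m(s)\Big\}.
\]
\end{definition}

\begin{definition}[Intra-Indexability]
The MDP is intra-indexable if, for every server $m$ and layer $l$, the cardinality $|\mathcal P_m^l(\bm\nu)|$ increases monotonically to $|\mathcal S_l|$ as $\nu_m$ goes from $0$ to $+\infty$ with the other costs fixed.
\end{definition}

\subsection{Comparison of Two Servers}
Define the \textit{completion gain} by
\[
g(D,e)\triangleq V(D,e+1)-W(e+1)
\]
at ready states, and by $g=0$ at all other states. The transition rule gives, for any servers $m$ and $k$,
\begin{equation}\label{compare}
\mu_m(s)-\mu_k(s)=\nu_m-\nu_k-(p_m-p_k)\,g(s).
\end{equation}

To bound $g$, let $B_k(s)$ be the expected total undiscounted cost of always using server $k$, from state $s$ until the first later visit to $z$. It does not depend on the cost or completion probability of any other server.

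\begin{lemma}\label{basic}
Each $B_k(s)$ is finite, the limits defining $V$ exist, and
\begin{itemize}
\item[(a)] $W(A+1)-W(A)\ge\sigma$ for $A\ge1$;
\item[(b)] $V(D,e)\ge D+W(e)$ for $e\ge1$;
\item[(c)] $0\le\gamma\le B_k(z)$ and $-2\sigma B_k(z)\le V(s)\le B_k(s)$.
\end{itemize}
\end{lemma}

Appendix~\ref{apA} contains the proof. At a ready state we have $e+1\ge\sigma$, so (a) gives $W(e+1)\ge0$. Hence (b) and (c) yield, for every server $k$,
\begin{equation}\label{gain}
D\le g(D,e)\le B_k(D,e+1)\quad\text{at ready states.}
\end{equation}
These bounds are all that the main theorem needs.

\begin{theorem}\label{main}
Let $M\ge2$, $\tau\ge1$ and $p_1,\dots,p_M\in(0,1]$. Then sub-problem \eqref{sub} is intra-indexable. More precisely, fix a server $m$ and let $\underline\nu=\min_{k\in\mathcal M\setminus\{m\}}\nu_k$.
\begin{itemize}
\item[(i)] $\mathcal P_m^1(\bm\nu)$ is empty if $\nu_m<\underline\nu$, and equals $\mathcal S_1$ otherwise.
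\item[(ii)] $\mathcal P_m^2(\bm\nu)$ is empty if $\nu_m<\underline\nu$ and $p_m=\max_kp_k$, and is countably infinite otherwise.
\item[(iii)] For any server $k\ne m$, the state $(D,e)$ is passive for $m$ whenever $\nu_m\ge\nu_k+B_k(D,e+1)$.
\end{itemize}
\end{theorem}

Appendix~\ref{apB} contains the proof. Parts (i) and (ii) give the theorem of \cite{chen}. Part (iii) adds that the passive sets exhaust each layer state by state.

\subsection{Nested Passive Sets}
We call the passive sets \textit{nested} if $\mathcal P_m^l(\bm\nu)\subseteq\mathcal P_m^l(\bm\nu')$ whenever $\bm\nu'$ is obtained from $\bm\nu$ by raising $\nu_m$. By Theorem~\ref{main}, this always holds at layer $1$. At layer $2$ the gain in \eqref{compare} moves with $\nu_m$, and it must not move too fast.

\begin{theorem}\label{nested}
In the setting of Theorem~\ref{main}, let $p=\min_kp_k$ and suppose that
\begin{equation}\label{spread}
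\max_kp_k-p\le\frac{p^3}{3(1+\sigma p)}.
\end{equation}
Then the passive sets are nested, where the cost-to-go functions for $\bm\nu$ and $\bm\nu'$ are taken along a common sequence of discount factors.
\end{theorem}

Appendix~\ref{apC} contains the proof. Condition \eqref{spread} is much more restrictive than \eqref{gap}, and we do not claim that it is sharp. The next section shows that \eqref{gap} is not enough.

\section{Numerical Example}

The following example is verified by hand, without simulation.

\begin{proposition}\label{counter}
Let $M=2$, $\tau=44$, $p_1=1/5$ and $\nu_1=100$, and let $s^\circ=(103,103)$. For $p_2=1$ and for all $p_2<1$ sufficiently close to $1$,
\begin{align*}
\mu_1(s^\circ)&<\mu_2(s^\circ)&&\text{if }\nu_2=916,\\
\mu_2(s^\circ)&<\min\{\mu_0(s^\circ),\mu_1(s^\circ)\}&&\text{if }\nu_2=920.
\end{align*}
Thus $s^\circ$ leaves the passive set of server $2$ when $\nu_2$ rises.
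\end{proposition}

Appendix~\ref{apD} contains the proof. Condition \eqref{gap} holds here once $p_2\ge3/4$. The conclusion is unchanged if idling is also counted as a competitor in Definition~\ref{passive}.

The reason for the reversal is as follows. Completing the task at $s^\circ$ resets the AoI to $104$. The higher cost moves a task generated at that age to the slow server, so the next update is expected later. A low AoI now becomes more valuable, and this effect outweighs the rise in $\nu_2$.

By \eqref{compare}, the gain $g(s^\circ)$ grows by more than $4/(p_2-p_1)\ge4/p_2^2$ when $\nu_2$ grows by $4$. The argument in \cite[Appendix B]{chen} relies on that growth being at most $4/p_2^2$.

\section{Conclusion}
We proved the intra-indexability theorem of \cite{chen} from one comparison identity and two bounds on the completion gain, for $M\ge2$ and $\tau\ge1$. The stronger property of nested passive sets fails in general and holds under \eqref{spread}. We have not determined the exact range of parameters for nestedness, and we make no claim about the asymptotic optimality of the nested index policy.

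\appendices

\section{Proof of Lemma \ref{basic}}\label{apA}

Let a user at $(A,0)$ copy the actions of an optimal user at $(A+1,0)$, with the same completion outcomes. The two pay the same server costs. The AoI of the copy is lower by one until the first completion, which takes at least $\sigma$ slots, and afterwards the states agree. Hence
\begin{equation}\label{da}
J_\alpha(A+1,0)-J_\alpha(A,0)\ge1+\alpha+\dots+\alpha^{\sigma-1}.
\end{equation}

Next, let a user at $(e,0)$ idle until an optimal user at $(D,e)$ completes or drops its current task. The idle user pays at least $D$ less in each of these slots. After a completion the two states agree. After a drop both users are at layer $1$ and the idle one has the lower AoI. By \eqref{da},
\begin{equation}\label{db}
J_\alpha(D,e)\ge D+J_\alpha(e,0),\qquad e\ge1.
\end{equation}

A user who always selects server $k$ reaches $z$ within $2\sigma$ slots with probability at least $p_k^2$, from any state. The passage time therefore has a geometric tail. The AoI grows by at most one per slot, so $B_k(s)<\infty$. Following this policy until $z$ gives
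\[
J_\alpha(s)\le B_k(s)+\alpha J_\alpha(z).
\]
In particular, $J_\alpha(s)-J_\alpha(z)\le B_k(s)$ and $(1-\alpha)J_\alpha(z)\le B_k(z)$.

Finally, on every trajectory the AoI is at least $\sigma$ from slot $\sigma$ on. So by slot $2\sigma$ the trajectory visits a state $(A,0)$ with $A\ge\sigma$ or a state $(D,e)$ with $e\ge\sigma$. At these states $J_\alpha\ge J_\alpha(z)$ by \eqref{da} and \eqref{db}. Hence
\[
J_\alpha(s)\ge\alpha^{2\sigma}J_\alpha(z)\ge J_\alpha(z)-2\sigma B_k(z).
\]
Thus the limits exist, and letting $\alpha\uparrow1$ gives (a)--(c). \hfill$\square$

\section{Proof of Theorem \ref{main}}\label{apB}

By \eqref{compare}, a state that is not ready is passive exactly when $\nu_m\ge\underline\nu$. No state of layer $1$ is ready, which proves (i). Since $\tau\ge1$, the states $(D,1)$ are not ready either. So $\mathcal P_m^2(\bm\nu)$ is infinite when $\nu_m\ge\underline\nu$.

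Now let $\nu_m<\underline\nu$. If $p_k>p_m$ for some $k$, then \eqref{compare} and \eqref{gain} give, at every ready state,
\[
\mu_m-\mu_k\ge\nu_m-\nu_k+(p_k-p_m)D.
\]
This is positive for all large $D$, so $\mathcal P_m^2(\bm\nu)$ is infinite. If instead $p_m=\max_kp_k$, then $g\ge0$ gives $\mu_m-\mu_k\le\nu_m-\nu_k<0$ for every server $k\ne m$. So $\mathcal P_m^2(\bm\nu)$ is empty. This proves (ii).

By (i) and (ii), each cardinality is nondecreasing in $\nu_m$ and equals $|\mathcal S_l|$ once $\nu_m\ge\underline\nu$. This is intra-indexability.

For (iii), \eqref{compare} and \eqref{gain} give $\mu_m-\mu_k\ge\nu_m-\nu_k-B_k(D,e+1)$ at every state. \hfill$\square$

\section{Proof of Theorem \ref{nested}}\label{apC}

Let $\Lambda=3(1+\sigma p)/p^3$. We show that each $g(s)$ is $\Lambda$-Lipschitz in $\nu_m$. By \eqref{compare} and \eqref{spread}, every difference $\mu_m(s)-\mu_k(s)$ is then nondecreasing in $\nu_m$, which proves the theorem.

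Fix $\alpha$ and $\bm\nu$. Let $\pi$ be an optimal stationary policy that idles at layer $1$ whenever idling is optimal. A task started by $\pi$ is served in its first ready slot, since otherwise idling from the start would reach the same state at no greater cost. Hence each new task is completed in exactly $\sigma$ slots with probability at least $p$, whatever the past. Let $\Theta$ be the time at which this has first happened, so that the state at time $\Theta$ is $z$.

Let $\mathcal R$ consist of the states $(A,0)$ with $A\ge\sigma$ and $(D,e)$ with $e\ge\sigma$. For $s\in\mathcal R$, define under $\pi$
\begin{align*}
u(s)&=\mathbb E_s\textstyle\sum_{t\ge0}\alpha^t\mathbf 1\{a(t)=m\},\\
b(s)&=\mathbb E_s\textstyle\sum_{t<\Theta}\alpha^t\mathbf 1\{a(t)=m\},\\
h(s)&=\mathbb E_s\textstyle\sum_{t<\Theta}\alpha^t.
\end{align*}
The Markov property gives $u(s)=b(s)+[1-(1-\alpha)h(s)]u(z)$. Taking $s=z$ shows that $(1-\alpha)u(z)=b(z)/h(z)$. Therefore
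\begin{equation}\label{usage}
u(s)-u(z)=b(s)-b(z)\,h(s)/h(z).
\end{equation}

\textit{Bound on $b$.} Each ready slot ends the running task with probability at least $p$. So a task running at $s$ lasts at most $1/p$ more slots on average, and each new task at most $\sigma-1+1/p$. On average at most $1/p$ new tasks start before $\Theta$. Hence
\[
0\le b(s)\le\bar b\triangleq(\sigma+1/p)/p.
\]

\textit{Bound on $h$.} Let $T(A)$ be the expected discounted number of slots up to the first completion, starting from $(A,0)$. Copying actions as in Appendix~\ref{apA} gives, for all $A$ and $A'$,
\[
J_\alpha(A',0)\le J_\alpha(A,0)+(A'-A)T(A).
\]
Exchanging $A$ and $A'$ and adding shows that $T$ is nonincreasing.

Let $\bar h=\sup_{A\ge\sigma}h(A,0)$, which is at most $1/(1-\alpha)$. Splitting at the first completion gives $\bar h\le T(\sigma)+(1-p)\bar h$, so $\bar h\le T(\sigma)/p$. Since $h(z)\ge T(\sigma)\ge1$, every $s\in\mathcal R$ satisfies
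\[
h(s)\le1/p+\bar h\le2h(z)/p.
\]

\textit{Conclusion.} By \eqref{usage}, $u-u(z)$ takes values in $[-2\bar b/p,\bar b]$ on $\mathcal R$. So any two values of $u$ on $\mathcal R$ differ by at most $3\bar b/p=\Lambda$.

As a function of $\nu_m$, $J_\alpha(s)$ is an infimum of affine functions with bounded slopes. It is therefore Lipschitz, and its derivative equals $u(s)$ almost everywhere. If $(D,e)$ is ready, then $(D,e+1)$ and $(e+1,0)$ lie in $\mathcal R$. Thus $J_\alpha(D,e+1)-J_\alpha(e+1,0)$ is $\Lambda$-Lipschitz in $\nu_m$. Letting $\alpha\uparrow1$ finishes the proof. \hfill$\square$

\section{Proof of Proposition \ref{counter}}\label{apD}

Here $\sigma=46$. Write $\nu_2=500+4K$ with $K\in\{104,105\}$. In Steps 1--4 we take $p_2=1$ and use only \eqref{bellman}, $V(z)=0$, and parts (a) and (b) of Lemma~\ref{basic}.

Let $\eta=\gamma-\sigma$ and $x^+=\max\{x,0\}$. The loss from idling at $(A,0)$ is
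\[
\phi(A)\triangleq A-\gamma+W(A+1)-W(A).
\]
By \eqref{bellman} and Lemma~\ref{basic}(a),
\begin{equation}\label{phi}
\phi(A)\ge(A-\eta)^+.
\end{equation}

\textit{Step 1: Ready states.} For $D,A\ge\sigma$, let $Y(D,A)$ be the value of $\mu_2-\mu_1$ at the ready state $(D,A-1)$. By \eqref{compare},
\begin{equation}\label{Ydef}
Y(D,A)=\nu_2-100-\tfrac45\,g(D,A-1)\le\nu_2 .
\end{equation}
Dropping the task is not optimal at this state, because
\begin{equation}\label{nodrop}
\mu_0-\mu_2=W(D+A)-W(A)-\nu_2\ge\sigma^2-920>0.
\end{equation}
Hence $V=\mu_2-Y^+$ there, that is,
\begin{multline}\label{Vready}
V(D,A-1)=D+A-1-\gamma+\nu_2\\+W(A)-Y(D,A)^+.
\end{multline}
Applying this with $A+1$ in place of $A$ gives
\[
g(D,A-1)=D+\phi(A)+\nu_2-Y(D,A+1)^+.
\]
Substituting into \eqref{Ydef}, we obtain
\begin{equation}\label{rec}
Y(D,A)=\tfrac45\big[K-D-\phi(A)+Y(D,A+1)^+\big].
\end{equation}

Suppose that $x\ge0$ and $K-D-\phi(A')\le x$ for all $A'\ge A$. The supremum $S$ of $Y(D,A')^+$ over $A'\ge A$ is finite by \eqref{Ydef}, and $S\le\frac45(x+S)$ by \eqref{rec}. Therefore
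\begin{equation}\label{supbound}
Y(D,A)^+\le4x.
\end{equation}
In particular, $y(D)\triangleq Y(D,\sigma)^+$ satisfies
\begin{equation}\label{ybound}
0\le y(D)\le4(K-D)^+.
\end{equation}

\textit{Step 2: Layer 1.} Let $D\ge\sigma$. Start a task at $(D,0)$ and keep it on server $1$ for the $45$ slots before it is ready. By \eqref{Vready} and $W(\sigma)=0$, this has value
\[
U(D)\triangleq\sum_{j=D}^{D+\sigma-1}(j-\gamma)+4500+\nu_2-y(D).
\]
Thus $W(D)\le U(D)$. If $\phi(D)>0$, it is optimal to start a task. Server $1$ is the cheaper server in those $45$ slots, and dropping the task during them is worse than idling throughout. So $W(D)=U(D)$ whenever $\phi(D)>0$.

\textit{Step 3: The average cost.} For $H\ge\sigma$, the definition of $\phi$ gives $W(H)=\sum_{j=\sigma}^{H-1}(\gamma-j+\phi(j))$. Combining this with $\phi\ge0$ and $W(H)\le U(H)$ yields
\begin{equation}\label{eta}
\eta\le\frac{H-1}2+\frac{4500+\nu_2-y(H)}H.
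\end{equation}
Taking $H=100$ gives $\eta\le103.7$. So $\phi(A)>0$ for all $A\ge104$ by \eqref{phi}.

Let $H_0$ be the least $H\ge\sigma$ with $\phi(H)>0$. Then $H_0\le104\le K$, and \eqref{eta} is an equality at $H_0$. By \eqref{ybound}, $\nu_2-y(H_0)\ge500+4H_0$. Hence
\[
\eta\ge103.5+\frac{(H_0-100)^2}{2H_0}.
\]
It follows that $(H_0-100)^2\le0.4H_0<42$, so $H_0\ge94$. For both values of $K$ we have shown that
\begin{equation}\label{summary}
103.5\le\eta\le103.7,\quad\phi(A)=0\ \text{ for }46\le A\le93.
\end{equation}
Moreover, $W=U$ at ages $104$ and $105$, and $y(105)=0$ by \eqref{ybound}. Therefore
\begin{equation}\label{phi104}
\phi(104)=104-\eta+y(104).
\end{equation}

\textit{Step 4: The two costs.} The value of $\mu_2-\mu_1$ at $s^\circ$ is $Y(103,104)$.

If $K=104$, then $y(104)=0$ by \eqref{ybound}, so $\phi(104)\le0.5$. Now \eqref{rec} gives $Y(103,104)\ge0.4>0$.

If $K=105$, apply \eqref{rec} with $D=104$ at the $48$ ages in \eqref{summary}. This gives
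\[
y(104)\ge\sum_{i=1}^{48}(4/5)^i>3.9,
\]
so $\phi(104)>4.2$ by \eqref{phi104}. By \eqref{phi}, $\phi(105)\ge1.3$ and $\phi(A)\ge2.3$ for $A\ge106$. Thus $Y(103,106)^+=0$ by \eqref{supbound} with $x=0$. Two applications of \eqref{rec} now give $Y(103,105)\le0.56$ and
\[
Y(103,104)\le\tfrac45(2-4.2+0.56)<0.
\]
Together with \eqref{nodrop}, this proves the proposition for $p_2=1$.

\textit{Step 5: The case $p_2<1$.} Suppose that one of the asserted inequalities fails along a sequence $p_2\uparrow1$. The bounds of Lemma~\ref{basic}(c) with $k=1$ do not depend on $p_2$, so $(\gamma,V)$ converges pointwise along a subsequence. The limit solves \eqref{bellman} with $p_2=1$, vanishes at $z$, and satisfies (a) and (b). By Steps 1--4 it satisfies the asserted strict inequalities. These involve only finitely many values of $V$, so they also hold far enough along the subsequence, a contradiction. \hfill$\square$

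\end{document}
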